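\documentclass[letterpaper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[tiny]{titlesec}

\DeclareMathOperator{\spn}{span}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
  \textbf{SPECTRAL CONVERGENCE OF DATA-DRIVEN KERNEL OPERATORS\\ BY POLYNOMIAL APPROXIMATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
  \textbf{Abstract}
\end{center}

We give a short proof of the spectral convergence theorem of Giannakis, Ourmazd, Slawinska, and Zhao for Vector-valued Spectral Analysis (VSA). Weak convergence of the sampling measures implies uniform convergence of all iterated kernels, and the Cauchy--Schwarz inequality and the Weierstrass theorem carry this convergence over to the kernels of spectral projections. Eigenvalues, multiplicities, and eigenfunctions are then recovered by integration. The argument uses no perturbation theory of operators, and covers indefinite kernels, data-dependent bandwidths, and Markov normalization. At a repeated eigenvalue, the approximants in the original statement must be understood as linear combinations of the data-driven eigenfunctions whose eigenvalues converge to it. An example shows that this reading is necessary.

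\bigskip

\section{Introduction}

Many techniques for extracting patterns from data compute eigenvectors of a kernel matrix, and interpret them as samples of eigenfunctions of an integral operator. In VSA, introduced by Giannakis et al.\ \cite{GOSZ}, that operator acts on functions on the product of a state space and a spatial domain, so that its eigenfunctions are spatiotemporal patterns. Its commutation properties with symmetries and Koopman operators \cite[Theorems~2 and~3]{GOSZ} follow from short changes of variables. The result requiring a substantial proof is \cite[Theorem~4]{GOSZ}, which asserts that the computed eigenvalues and eigenfunctions converge in the limit of large data. The samples there are not independent, and need not lie in the support of the invariant measure. The theorem therefore assumes only weak convergence of the sampling measures, and gives uniform convergence of eigenfunctions on a compact set containing the data.

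The established route to such results is the theory of compact, or collectively compact, approximation of operators on Banach spaces \cite{Atkinson,Anselone,Chatelin}. Von Luxburg et al.\ \cite{VLBB} applied it to spectral clustering, Das and Giannakis \cite{DG} to data from ergodic systems, and, recently, Dias \cite{Dias} to discontinuous kernels. The proof in \cite{GOSZ} is of this type. It verifies compact convergence through Glivenko--Cantelli and Arzel\`a--Ascoli arguments, and then imports the spectral conclusions from \cite{Chatelin,DG}. Those conclusions rest in turn on resolvent estimates, contour integrals, and a comparison of the ranks of projections.

A second route is to find a function space in which the operators converge in norm, and to apply perturbation theory there. This has been done in reproducing kernel Hilbert spaces, Sobolev spaces, and H\"older spaces \cite{RBD,ZXS,Potzsche}, under positive-definiteness or regularity assumptions on the kernel. For independent samples, Koltchinskii and Gin\'e \cite{KG} obtained convergence of the eigenvalues for all square-integrable symmetric kernels.

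Here, we compare kernels instead of operators. If $T$ is a self-adjoint integral operator with kernel $\kappa$, then the kernel of $T g(T) T$ at $(\omega,\omega')$ is the inner product of $\kappa(\omega,\cdot)$ and $g(T)\kappa(\omega',\cdot)$. It is thus bounded \emph{at every point} by a fixed multiple of $\sup\lvert g\rvert$. As a result, to prove its uniform convergence it is enough to take $g$ to be a polynomial, in which case it is a combination of multiple integrals of continuous functions. This approach: a) Needs no spectral theory beyond the eigenfunction expansion of a compact self-adjoint operator; b) Yields eigenvalues and eigenfunctions from a single limit; and c) Gives uniform convergence of the projection kernels, which is more than the theorem asks.

The ingredients are classical. Iterated kernels and their bilinear expansions go back to Schmidt \cite{Schmidt}. Deducing convergence of eigenvalues from traces of powers is the method of moments, used for graph limits in \cite{BCLSV}. Extending a limit to continuous functions of operators by Weierstrass approximation is also standard \cite[Theorem~VIII.20]{RS}. The closest precedents we know are the convergence results for continuous graph filters in \cite{MLK,JJT}, which are set in $L^2$. Our contribution is to apply this device in the uniform norm on kernels, with varying measures, where it replaces the approximation theory described above.

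Section~\ref{secBackground} recalls the VSA operators, and Section~\ref{secStatement} states the theorem. The complete proof is in Section~\ref{secProof}. Section~\ref{secExample} contains the example on repeated eigenvalues, and Section~\ref{secConclusions} our conclusions. An appendix, not used elsewhere, deals with general non-symmetric kernels.

\section{\label{secBackground}Background}

\subsection{Dynamical system and sampling measures}

We work in the setting of \cite{GOSZ}. Let $\Phi^t$ be a $C^1$ flow on a manifold $X$, with a compactly supported ergodic invariant probability measure $\mu$. Let $Y$ be a compact metric space with a finite, nonzero Borel measure $\nu$, and put $\Omega=X\times Y$ and $\rho=\mu\times\nu$. The signal is a continuous function $F:\Omega\to\mathbb{R}$, and we write $F^t(x,y)=F(\Phi^t(x),y)$. States $x_0,\ldots,x_{N-1}$ on an orbit, and points $y_0,\ldots,y_{S-1}\in Y$ with weights $w_{s,S}>0$, define the sampling measure
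\[
  \rho_{NS}=\frac1N\sum_{i=0}^{N-1}\sum_{s=0}^{S-1}w_{s,S}\,\delta_{(x_i,y_s)}.
\]

\subsection{\label{secKernels}Kernels and Markov normalization}

Given a number of delays $Q$ and a lag $\tau$, VSA uses the operators
\[
  K_Qf=\int_\Omega k_Q(\cdot,\omega')f(\omega')\,d\rho(\omega'),\qquad
  K_{Q,NS}f=\int_\Omega k_{Q,NS}(\cdot,\omega')f(\omega')\,d\rho_{NS}(\omega')
\]
on $L^2(\rho)$ and $L^2(\rho_{NS})$, respectively. The kernels are real, continuous, and symmetric, and are of two kinds.

For a \emph{fixed kernel}, $k_{Q,NS}=k_Q$. In \cite{GOSZ} such a kernel is a function of delay coordinates, but we allow any continuous symmetric kernel. A \emph{scaled kernel} has the form
\begin{equation}\label{eqScaled}
  k_Q(\omega,\omega')=e^{-s_Q(\omega)s_Q(\omega')d_Q^2(\omega,\omega')/\epsilon},\qquad s_Q=(\sigma_Q\xi_Q)^\gamma,
\end{equation}
where $\epsilon,\gamma>0$ and
\[
  d_Q^2(\omega,\omega')=\frac1Q\sum_{q=0}^{Q-1}\lvert F^{-q\tau}(\omega)-F^{-q\tau}(\omega')\rvert^2,\quad
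  \sigma_Q=\int_\Omega e^{-d_Q^2(\cdot,\omega')/\epsilon}\,d\rho(\omega'),\quad
  \xi_Q^2=\frac1Q\sum_{q=0}^{Q-1}\lvert \dot F^{-q\tau}\rvert^2.
\]
In this case $\dot F^t(\omega)=\partial_tF^t(\omega)$ is assumed to be continuous in $(t,\omega)$, as it is under the $C^2$ hypothesis of \cite[Appendix~C.1]{GOSZ}. The kernel $k_{Q,NS}$ is obtained by replacing $\rho$ by $\rho_{NS}$, and $\dot F^t$ by $(F^t-F^{t-\theta_N})/\theta_N$ with a step $\theta_N\to0$. (In \cite{GOSZ} the step is also denoted by $\tau$. We separate the two so that $k_Q$ does not depend on $N$.)

If $k_Q$ is strictly positive, the Markov operator $P_Q$ on $L^2(\rho)$ is defined by the kernel
\begin{equation}\label{eqMarkov}
  p_Q(\omega,\omega')=\frac{k_Q(\omega,\omega')}{l_Q(\omega)r_Q(\omega')},\qquad r_Q=K_Q1,\qquad l_Q=K_Q(1/r_Q).
\end{equation}
The operator $P_{Q,NS}$ is built in the same way from $k_{Q,NS}$ and $\rho_{NS}$.

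\subsection{\label{secConventions}Eigenvalues and continuous representatives}

All of these operators are compact, and self-adjoint for a suitable inner product (see Section~\ref{secReduction}). We list the positive and negative eigenvalues of such an operator, with multiplicities, as
\[
  \lambda_0\geq\lambda_1\geq\cdots\geq0,\qquad \lambda_{-1}\leq\lambda_{-2}\leq\cdots\leq0,
\]
padding a finite list with zeros. For $\lambda_j\neq0$, we denote by $\phi_j$ linearly independent real eigenfunctions corresponding to $\lambda_j$.

Suppose that an operator has continuous kernel $\kappa$ with respect to a measure $m$, and that $\phi$ is an eigenfunction at an eigenvalue $\lambda\neq0$. We always identify $\phi$ with its continuous representative, for which
\begin{equation}\label{eqRep}
  \lambda\phi(\omega)=\int\kappa(\omega,\omega')\phi(\omega')\,d m(\omega')
\end{equation}
holds at every point $\omega$, including those outside the support of $m$. Throughout, $\lVert\cdot\rVert_\infty$ is the supremum over all points, and $(f\otimes g)(\omega,\omega')=f(\omega)g(\omega')$.

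\section{\label{secStatement}Spectral convergence}

The result to be proved is \cite[Theorem~4]{GOSZ}, in the following form.

\begin{thm}\label{thmMain}
  Let $\V\subseteq\Omega$ be a compact set on which $\rho$ and all $\rho_{NS}$ are supported, and suppose that $\int f\,d\rho_{NS}\to\int f\,d\rho$ as $N,S\to\infty$ for every $f\in C(\Omega)$. Let $(T,T_{NS})$ be either $(K_Q,K_{Q,NS})$ or $(P_Q,P_{Q,NS})$, with eigenpairs $(\lambda_j,\phi_j)$ and $(\lambda_{j,NS},\phi_{j,NS})$, respectively. Then, as $N,S\to\infty$:
  \begin{enumerate}[(a)]
    \item $\lambda_{j,NS}\to\lambda_j$ for every $j\in\mathbb{Z}$.
    \item If $\phi$ is an eigenfunction of $T$ at an eigenvalue $\lambda\neq0$, and $J=\{j:\lambda_j=\lambda\}$, there are functions
    \[
      \psi_{NS}\in\spn\{\phi_{j,NS}:j\in J\},
    \]
    defined for all large $N$ and $S$, that converge to $\phi$ uniformly on $\V$. In particular, if $\lambda=\lambda_j$ is simple, then $\psi_{NS}$ is an eigenfunction of $T_{NS}$ at $\lambda_{j,NS}$.
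  \end{enumerate}
\end{thm}

In \cite{GOSZ}, the approximants in (b) are called eigenfunctions whatever the multiplicity of $\lambda$. Sampling can split a repeated eigenvalue, however, and Section~\ref{secExample} shows that this wording is false if taken literally. Claim~(b) is what the results invoked in the proof in \cite{GOSZ} provide; compare \cite[Proposition~6]{VLBB} and \cite[Corollary~2 and Theorem~5]{DG}.

We will deduce Theorem~\ref{thmMain} from a statement that makes no reference to dynamics.

\begin{thm}\label{thmKernel}
  Let $\V$ be a compact metric space. For $n\in\mathbb{N}\cup\{\infty\}$, let $m_n$ be a finite positive Borel measure on $\V$, and $\kappa_n$ a real, continuous, symmetric kernel. Let $T_n$ be the associated integral operator on $L^2(m_n)$, with eigenvalues $\lambda_{j,n}$ and orthonormal eigenfunctions $\phi_{j,n}$. Suppose that $m_n\to m_\infty$ weakly and $\kappa_n\to\kappa_\infty$ uniformly. Then, for every continuous $h:\mathbb{R}\to\mathbb{R}$ vanishing near $0$,
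  \begin{equation}\label{eqKernelConv}
    \sum_jh(\lambda_{j,n})\,\phi_{j,n}\otimes\phi_{j,n}\longrightarrow\sum_jh(\lambda_{j,\infty})\,\phi_{j,\infty}\otimes\phi_{j,\infty}\quad\text{uniformly on }\V\times\V.
  \end{equation}
\end{thm}

Since $T_n$ is compact, each of these sums has finitely many nonzero terms.

\section{\label{secProof}Proof by polynomial approximation}

\subsection{Proof of Theorem~\ref{thmKernel}}

The masses $m_n(\V)$ converge, so they are bounded by some $M$. We use weak convergence through the following standard fact.

\begin{lem}\label{lemInt}
  If $m_n\to m_\infty$ weakly on $\V$, $Z$ is a compact metric space, and $f_n\to f$ in $C(Z\times\V)$, then $\int f_n(z,\cdot)\,dm_n\to\int f(z,\cdot)\,dm_\infty$ uniformly in $z\in Z$.
\end{lem}

\begin{proof}
  Let $\eta>0$. By uniform continuity, there are finitely many points $z_i$ such that every $f(z,\cdot)$ is uniformly within $\eta$ of some $f(z_i,\cdot)$. For all $z$, the two integrals then differ by at most
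  \[
    M\lVert f_n-f\rVert_\infty+2M\eta+\max_i\Bigl\lvert\int f(z_i,\cdot)\,d(m_n-m_\infty)\Bigr\rvert,
  \]
  which tends to $2M\eta$.
\end{proof}

Put $B=\sup_n\lVert\kappa_n\rVert_\infty$, so that $\lVert T_n\rVert\leq MB$. For a continuous $g:\mathbb{R}\to\mathbb{R}$, let $g(T_n)$ be the operator that acts as the scalar $g(\lambda)$ on the eigenspace of $T_n$ at each eigenvalue $\lambda$, including $0$. Define
\[
  G_n[g](\omega,\omega')=\bigl\langle\kappa_n(\omega,\cdot),\,g(T_n)\kappa_n(\omega',\cdot)\bigr\rangle_{L^2(m_n)}.
\]
This is linear in $g$, and the Cauchy--Schwarz inequality gives, for all $n\leq\infty$,
\begin{equation}\label{eqBound}
  \lVert G_n[g]\rVert_\infty\leq MB^2\max_{\lvert t\rvert\leq MB}\lvert g(t)\rvert.
\end{equation}

If $g(t)=t^p$ with $p\geq0$, then $G_n[g]$ is the iterated kernel $\kappa_n^{(p+2)}$, where
\[
  \kappa_n^{(1)}=\kappa_n,\qquad \kappa_n^{(p+1)}(\omega,\omega')=\int\kappa_n(\omega,\omega'')\kappa_n^{(p)}(\omega'',\omega')\,dm_n(\omega'').
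\]
By induction and Lemma~\ref{lemInt} with $Z=\V\times\V$, we have $\kappa_n^{(p)}\to\kappa_\infty^{(p)}$ uniformly for every $p$. Thus, $G_n[g]\to G_\infty[g]$ uniformly when $g$ is a polynomial.

For continuous $g$ and $\eta>0$, the Weierstrass theorem provides a polynomial within $\eta$ of $g$ on $[-MB,MB]$. By \eqref{eqBound}, $\limsup_n\lVert G_n[g]-G_\infty[g]\rVert_\infty\leq2MB^2\eta$, so uniform convergence holds for $g$ as well.

Finally, take $g(t)=h(t)/t^2$ with $g(0)=0$, which is continuous. By \eqref{eqRep}, $\langle\kappa_n(\omega,\cdot),\phi_{j,n}\rangle=\lambda_{j,n}\phi_{j,n}(\omega)$ for every $\omega\in\V$. Therefore $G_n[g]=\sum_jh(\lambda_{j,n})\phi_{j,n}\otimes\phi_{j,n}$, and \eqref{eqKernelConv} follows. \qed

\subsection{\label{secReduction}Application to the VSA operators}

It suffices to prove Theorem~\ref{thmMain} along an arbitrary sequence $(N_n,S_n)$ with both entries tending to infinity. We drop $Q$, abbreviate the subscript $N_nS_n$ to $n$, and give the limit objects the subscript $\infty$. Continuous functions on $\V$ extend to $\Omega$, so $\rho_n\to\rho_\infty$ weakly on $\V$.

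We have $k_n\to k_\infty$ uniformly on $\V\times\V$. This is trivial for fixed kernels. For scaled kernels, $\sigma_n\to\sigma_\infty$ uniformly by Lemma~\ref{lemInt}. Also $\xi_n\to\xi_\infty$ uniformly, because the difference quotient is the mean of $\dot F$ over a time interval of length $\theta_N$, and $\dot F$ is uniformly continuous on compact sets. The kernel \eqref{eqScaled} is a continuous function of these uniformly bounded quantities, so it converges uniformly too. Hence Theorem~\ref{thmKernel} applies to $T_n=K_n$, with $\kappa_n=k_n$ and $m_n=\rho_n$.

In the Markov case, two applications of Lemma~\ref{lemInt} show that $r_n\to r_\infty$, and then $l_n\to l_\infty$, uniformly on $\V$. Both limits are continuous and strictly positive. Set
\[
  \kappa_n=\frac{k_n}{l_n\otimes l_n},\qquad dm_n=\frac{l_n}{r_n}\,d\rho_n.
\]
The $\kappa_n$ are symmetric and converge uniformly to $\kappa_\infty$, and $m_n\to m_\infty$ weakly. By \eqref{eqMarkov},
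\[
  p_n(\omega,\omega')\,d\rho_n(\omega')=\kappa_n(\omega,\omega')\,dm_n(\omega')\quad\text{for every }\omega\in\V.
\]
This is the familiar reversibility of diffusion maps \cite{CL}. Since $L^2(m_n)$ is $L^2(\rho_n)$ with an equivalent norm, $P_n$ is itself the operator $T_n$ of Theorem~\ref{thmKernel}, with the same continuous representatives. Thus, \eqref{eqKernelConv} holds in all cases of Theorem~\ref{thmMain}.

Replacing $\kappa_n$ by $-\kappa_n$ exchanges the positive and negative eigenvalues, so from here on we need only consider indices $j\geq0$.

\subsection{Proof of Claim (a)}

Set $\omega'=\omega$ in \eqref{eqKernelConv} and integrate against $m_n$. By Lemma~\ref{lemInt},
\begin{equation}\label{eqTrace}
  \sum_jh(\lambda_{j,n})\longrightarrow\sum_jh(\lambda_{j,\infty}).
\end{equation}
Let $a>0$ be such that some interval $[a-\delta,a+\delta]\subset(0,\infty)$ contains no eigenvalue of $T_\infty$. This excludes only countably many $a$. Choose continuous functions $h_-\leq1_{(a,\infty)}\leq h_+$, with equality outside that interval. The number $c_n(a)$ of eigenvalues of $T_n$ exceeding $a$ lies between $\sum_jh_-(\lambda_{j,n})$ and $\sum_jh_+(\lambda_{j,n})$, and both sums tend to $c_\infty(a)$ by \eqref{eqTrace}. Hence $c_n(a)=c_\infty(a)$ for large $n$.

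Now $\lambda_{j,n}>a$ if and only if $c_n(a)>j$. Thus, for each $a$ in a dense subset of $(0,\infty)$, the inequalities $\lambda_{j,n}>a$ and $\lambda_{j,\infty}>a$ are equivalent for large $n$. As these eigenvalues are non-negative, $\lambda_{j,n}\to\lambda_{j,\infty}$. \qed

\subsection{Proof of Claim (b)}

Choose $\delta>0$ so that $\lambda$ is at distance greater than $3\delta$ from $0$ and from the other eigenvalues of $T_\infty$. Let $h$ be continuous, with $h(t)=1$ for $\lvert t-\lambda\rvert\leq\delta$ and $h(t)=0$ for $\lvert t-\lambda\rvert\geq2\delta$. Apply Claim~(a) to the indices in $J$ and to the at most two non-negative indices adjacent to $J$. Because the eigenvalues are ordered, for large $n$ we have $h(\lambda_{j,n})=1$ for $j\in J$ and $h(\lambda_{j,n})=0$ for all other $j$. Then \eqref{eqKernelConv} reads
\begin{equation}\label{eqProj}
  \sum_{j\in J}\phi_{j,n}\otimes\phi_{j,n}\longrightarrow\sum_{j\in J}\phi_{j,\infty}\otimes\phi_{j,\infty}\quad\text{uniformly on }\V\times\V.
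\end{equation}
Multiply by $\phi(\omega')$ and integrate against $dm_n(\omega')$. By Lemma~\ref{lemInt},
\[
  \psi_n:=\sum_{j\in J}\langle\phi_{j,n},\phi\rangle_{L^2(m_n)}\,\phi_{j,n}\longrightarrow\sum_{j\in J}\langle\phi_{j,\infty},\phi\rangle_{L^2(m_\infty)}\,\phi_{j,\infty}=\phi
\]
uniformly on $\V$. This finishes the proof of Theorem~\ref{thmMain}. \qed

\section{\label{secExample}Behavior at repeated eigenvalues}

We now show that the linear combinations in Theorem~\ref{thmMain}(b) cannot be replaced by single eigenfunctions, for either $K_Q$ or $P_Q$. Take a rotation flow on the circle $X$, sampled along an equidistributed orbit. Let $Y$ consist of three disjoint closed intervals $Y_1,Y_2,Y_3$ of length $1/3$, with Lebesgue measure, and let $F=i$ on $X\times Y_i$. The kernel $k_Q=1+\max(0,1-d_Q^2)$ equals $2$ if the two spatial points lie in the same interval, and $1$ otherwise. It is a continuous function of the delay coordinates, and is independent of $Q$ and of the dynamical states, so it meets all the conditions of \cite[Section~3.2]{GOSZ}. Take a convergent quadrature rule on each $Y_i$, and rescale the weights so that the intervals have masses
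\[
  w_1=w_2=\frac13-\frac1{9S},\qquad w_3=\frac13+\frac2{9S}.
\]
Then $\rho_{NS}\to\rho$ weakly.

An eigenfunction at a nonzero eigenvalue takes a constant value $f_i$ on each $X\times Y_i$. On such functions, both data-driven operators have the form
\[
  (T_{NS}f)_i=b_i\Bigl(v_if_i+\sum_{k=1}^3v_kf_k\Bigr).
\]
For $K_{Q,NS}$ we have $v_i=w_i$ and $b_i=1$, while for $P_{Q,NS}$ we have $v_i=w_i/(1+w_i)$ and $b_i=1/(v_i+\sum_kv_k)$. In both cases, $v_1=v_2$, $b_1=b_2$, and $b_3v_3\neq b_1v_1$.

Suppose that $T_{NS}f=\lambda f$ with $f_1\neq f_2$. Subtracting the first two equations gives $\lambda=b_1v_1$. The first equation then gives $\sum_kv_kf_k=0$, and the third gives $f_3=0$. Hence every data-driven eigenfunction at a nonzero eigenvalue satisfies $(f_1-f_2)f_3=0$, and so does every limit of such functions. Yet $(1,0,-1)$ violates this relation, and it is an eigenfunction of $K_Q$ and $P_Q$, at the double eigenvalues $1/3$ and $1/4$, respectively.

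This splitting does not affect signal reconstruction. Integrating \eqref{eqProj} against $F\,dm_n$ shows that the part of the eigenfunction expansion of $F$ indexed by $J$ converges uniformly on $\V$. The same is therefore true of any VSA reconstruction made from finitely many whole eigenspaces at nonzero eigenvalues.

\section{\label{secConclusions}Conclusions}

The consistency of VSA follows from the convergence of iterated kernels and the pointwise bound \eqref{eqBound}. Each data-driven operator is diagonalized in its own Hilbert space, and only continuous functions on $\V\times\V$ are ever compared, so no notion of operator convergence is needed. Because Theorem~\ref{thmKernel} lets the kernel and the measure vary together, distance scaling and Markov normalization require no further spectral argument. The proof applies without change to other fixed-bandwidth kernel methods that satisfy the hypotheses of that theorem.

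\appendix

\section{Non-symmetric kernels}

The operators in \cite{GOSZ} are constructed from symmetric kernels (see Sections~3.1 and~3.3 there), and their eigenvalues are treated as real and ordered. Symmetry is not repeated, however, in the list of conditions in \cite[Section~3.2]{GOSZ}. For completeness, we show that Lemma~\ref{lemInt} also handles arbitrary continuous kernels. The argument is the classical construction of an approximate resolvent \cite{Atkinson,Anselone}, carried out on kernels.

Assume the hypotheses of Theorem~\ref{thmKernel} except for symmetry, and let $T_n$ act on the complex space $C(\V)$, where it is compact. Since the integral operator maps $L^2(m_n)$ into $C(\V)$, its nonzero eigenvalues and generalized eigenspaces on the two spaces correspond.

\begin{prop}
  Let $\Gamma\subset\mathbb{C}$ be a circle that avoids the spectrum of $T_\infty$ and has $0$ in its exterior. For large $n$, $\Gamma$ avoids the spectrum of $T_n$, and the spectral projection $\Pi_n=\frac1{2\pi i}\oint_\Gamma(z-T_n)^{-1}\,dz$ has the same rank as $\Pi_\infty$. Moreover, $\Pi_nf\to\Pi_\infty f$ uniformly for every $f\in C(\V)$.
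\end{prop}

Taking small circles gives both claims of Theorem~\ref{thmMain} for the nonzero eigenvalues, with algebraic multiplicities and generalized eigenfunctions.

\begin{proof}
  Write $[u]_n$ for the operator with kernel $u$ and measure $m_n$, and $u*_nv$ for the kernel $\int u(\cdot,\omega'')v(\omega'',\cdot)\,dm_n(\omega'')$ of $[u]_n[v]_n$. Note that $\lVert u*_nv\rVert_\infty\leq M\lVert u\rVert_\infty\lVert v\rVert_\infty$. For $z\in\Gamma$, define $u_z(\cdot,\omega')=(z-T_\infty)^{-1}\kappa_\infty(\cdot,\omega')$. This is continuous on $Z=\Gamma\times\V\times\V$, and $zu_z=\kappa_\infty+\kappa_\infty*_\infty u_z$. We have
  \[
    (z-T_n)(I+[u_z]_n)=z(I-[e_{z,n}]_n),\qquad e_{z,n}=z^{-1}(\kappa_n+\kappa_n*_nu_z-zu_z),
  \]
  and $e_{z,n}\to0$ uniformly on $Z$ by Lemma~\ref{lemInt}. For large $n$, the series $e'_{z,n}=e_{z,n}+e_{z,n}*_ne_{z,n}+\cdots$ therefore converges, and its sum tends to $0$ uniformly on $Z$. Thus $z-T_n$ is onto, hence invertible by the Fredholm alternative, and
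  \[
    (z-T_n)^{-1}=z^{-1}\bigl(I+[u_z+e'_{z,n}+u_z*_ne'_{z,n}]_n\bigr).
  \]
  Since $\oint_\Gamma dz/z=0$, integration gives $\Pi_n=[\pi_n]_n$, with continuous kernels $\pi_n\to\pi_\infty$ uniformly. Lemma~\ref{lemInt} then shows that $\Pi_nf\to\Pi_\infty f$ uniformly, and that $\int\pi_n(\omega,\omega)\,dm_n$ converges to $\int\pi_\infty(\omega,\omega)\,dm_\infty$.

  It remains to see that this integral is the rank of $\Pi_n$. Choose a basis $f_i$ of the finite-dimensional range, and points $\omega_i$, with $f_i(\omega_k)=\delta_{ik}$. Then $\Pi_nf=\sum_i(\Pi_nf)(\omega_i)f_i$ for all $f$, so $\pi_n(\omega,\omega')=\sum_if_i(\omega)\pi_n(\omega_i,\omega')$ for $\omega'$ in the support of $m_n$. Hence $\int\pi_n(\omega,\omega)\,dm_n=\sum_i(\Pi_nf_i)(\omega_i)=\operatorname{rank}\Pi_n$.
\end{proof}

\end{document}
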